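# SOLVING BASIS PURSUIT BY INEXACT ADMM: WHEN A FIXED INNER ACCURACY IS ENOUGH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implementations of the Alternating Direction Method of Multipliers (ADMM) for Basis Pursuit (BP) solve their subproblems only roughly, whereas the classical theory requires summable errors. We determine, up to absolute constants, the accuracy that is needed. Consider two-block ADMM with a fixed penalty for a convex program whose objective is a sum of univariate functions. Assume full row rank, a KKT point, and solvable subproblems. Let $1/\chi$ be the sine of the smallest angle between the two parts of a basis of the constraint matrix. We prove that the sum of squared residuals is bounded, up to an absolute constant, by the squared initial distance plus $\chi^2$ times the sum of squared errors. Hence square-summable errors drive the residuals to zero. So does reducing each warm-start error by a fixed factor of order $1/\chi$, whatever the objective, right-hand side, penalty and starting point. For exact ADMM, the squared residual is $O(\chi^2/k^2)$. For every constraint matrix with large $\chi$, a linear program shows that these orders in $\chi$ are optimal. Finally, for Gaussian $m\times n$ matrices with $\log n\ll m\ll n$, the dual ADMM of Yang and Zhang with a single steepest descent step recovers a given $s$-sparse signal from every starting point, with high probability, once $s\le m$ and $m\ge(2+\nu)s\log(n/s)$ for a fixed $\nu>0$.

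**Keywords.** Basis pursuit; inexact ADMM; linear programming; condition number; convergence rate.

**2020 Mathematics Subject Classification.** 90C25, 90C05, 65K05.

## 1. INTRODUCTION

Given a sensing matrix $C\in\mathbb R^{m\times n}$ of rank $m<n$ and an observation $b\in\mathbb R^m$, the Basis Pursuit problem [6] is

$$\min_{u\in\mathbb R^n}\{\|u\|_1\mid Cu=b\}.\tag{BP}$$

ADMM can be applied to (BP) in several ways. One may introduce an auxiliary variable into the primal or the dual problem, or, following Wu, Wang and He [27], cut the columns of $C$ into two blocks. Each choice leads to an expensive subproblem, which is often solved only approximately. In [27], the subproblems of the column splitting receive at most ten inner iterations. In the solver YALL1 of Yang and Zhang [28], a linear system is replaced by one steepest descent step, and [27, Section 2.3] points out that this scheme came without a convergence proof. Both perform well. This raises the question of whether a *fixed* inner accuracy suffices for an unmodified ADMM, and what determines it.

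Eckstein and Bertsekas [12] proved convergence under summable errors. Relative error criteria were developed later, but they let the tolerance tend to zero [22], or add auxiliary sequences and modified updates [13]. A fixed amount of inner work is known to suffice for symmetric linear preconditioners [2], under strong convexity [21], and for the least-squares block of the LASSO [29]. Adaptive linearized methods such as [19] have step size rules of their own. A local error bound also controls inexact iterations near a solution [20], but its modulus and its range of validity depend on the objective and the right-hand side.

In this paper, we answer the question for two-block problems with a fully separable objective. They include (BP) and all linear programs with full row rank and a solution. The answer is a number $\chi$ determined by the columns of the two blocks.

(i) Errors are amplified by at most $O(\chi)$ in the mean-square sense, and they do not accumulate in the residual (Theorem 3.1).

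(ii) A fixed relative accuracy of order $1/\chi$ suffices from every starting point. For (BP) and linear programs, the multiplier and the two constraint terms then converge linearly (Theorem 3.2).

(iii) For exact ADMM, the squared residual is $O(\chi^2/k^2)$, uniformly in the objective and the right-hand side (Theorem 3.3). The general bound, which is the one used in [27], is $O(1/k)$ [16]. Its exponent cannot be improved over all convex problems [9]; see also [5] for ergodic averages.

(iv) For each constraint matrix with large $\chi$, the order of $\chi$ in (i)–(iii) is optimal over this class of objectives (Theorem 4.1).

Since $\chi$ is a maximum over all bases, it can be very large. We therefore treat sparse recovery with wide Gaussian matrices separately. There the one-step scheme of [28] converges globally, asymptotically up to the recovery threshold of (BP) itself (Theorem 3.4).

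The key to (i)–(iii) is Lemma A.2. It shows that the ADMM step, which is not a gradient step, is an exact subgradient of the duality gap at a point within $2\chi$ step lengths of the iterate. The ingredients have precedents. Angles between subspaces are known to govern the local rate [1, 10]. The number $\chi$ extends the condition number $\bar\chi$ of Stewart and Todd [24, 25]; see [14] for a survey and [7] for a first-order method built on a related measure. Our proximity argument follows [8, 17]. Duality gaps and smoothed gaps serve as potentials in [15, 18], and comparing a trajectory with its own time shifts goes back to [30].

Section 2 recalls the algorithms. Section 3 states the convergence results, Section 4 proves their optimality, and Section 5 concludes. The convergence proofs are in Appendices A and B.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $M_S$ for the columns of $M$ indexed by $S$. The conjugate of $\theta$ is $\theta^*$. The symbols $c_1,c_2$ denote positive absolute constants.

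## 2. REVIEW ON INEXACT ADMM FOR (BP)

**2.1. Inexact ADMM for separable problems.** Consider

$$\min_{x,y}\{\theta_1(x)+\theta_2(y)\mid Ax+By=b\}.\tag{2.1}$$

Write $v=(x,y)$, $M=(A,B)$ and $\theta(v)=\theta_1(x)+\theta_2(y)$.

**Assumption 2.1.** The matrix $M$ has full row rank, and $\theta(v)=\sum_i\varphi_i(v_i)$ with proper closed convex functions $\varphi_i$ on $\mathbb R$. There is a KKT point $(x^*,y^*,\lambda^*)$, that is, $Mv^*=b$ and $M^\top\lambda^*\in\partial\theta(v^*)$. The subproblems below have minimizers for all values of their data.

For a penalty $\beta>0$, inexact ADMM reads

$$\begin{cases}x^{k+1}\approx\bar x^{k+1}\in\arg\min_x\ \theta_1(x)+\frac\beta2\|Ax+By^k-b-\lambda^k/\beta\|^2,\\[2pt] y^{k+1}\approx\bar y^{k+1}\in\arg\min_y\ \theta_2(y)+\frac\beta2\|Ax^{k+1}+By-b-\lambda^k/\beta\|^2,\\[2pt] \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).\end{cases}\tag{2.2}$$

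We measure the errors, the residual and the initial distance by

$$\begin{aligned}\varepsilon_k&=\|A(x^k-\bar x^k)\|+\|B(y^k-\bar y^k)\|,\\ \mathrm{Res}_k^2&=\|Ax^{k+1}+By^{k+1}-b\|^2+\|B(y^{k+1}-y^k)\|^2,\\ D^2&=\|A(x^0-x^*)\|^2+\|B(y^0-y^*)\|^2+\beta^{-2}\|\lambda^0-\lambda^*\|^2.\end{aligned}\tag{2.3}$$

Together, $\mathrm{Res}_k$ and $\varepsilon_{k+1}$ control the violation of the KKT conditions at $(\bar x^{k+1},\bar y^{k+1},\lambda^{k+1})$. In the exact case, $\beta\,\mathrm{Res}_k^2$ is the quantity estimated in [16] and [27, Theorems 2.2 and 3.1].

We say that (2.2) has *relative accuracy* $\sigma$ if each inner solver reduces the error of its warm start by the factor $\sigma$:

$$\|A(x^{k+1}-\bar x^{k+1})\|\le\sigma\|A(x^k-\bar x^{k+1})\|,\qquad\|B(y^{k+1}-\bar y^{k+1})\|\le\sigma\|B(y^k-\bar y^{k+1})\|.\tag{2.4}$$

The inner solvers may be nonlinear and may change from one iteration to the next.

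**2.2. Three splittings of (BP).** We use the names of [27]. All three formulations satisfy Assumption 2.1.

- R-ADMM uses a column partition $C=(A,B)$ and the objective $\|x\|_1+\|y\|_1$.
- P-ADMM uses $\min\{\|u\|_1\mid Cz=b,\ u-z=0\}$, with blocks $u$ and $z$.
- D-ADMM uses $\min\{-b^\top\lambda\mid z-C^\top\lambda=0,\ \|z\|_\infty\le1\}$, with blocks $z$ and $\lambda$ and multiplier $u$.

The version of D-ADMM proposed in [28] is

$$\begin{cases}z^{k+1}=\Pi_{[-1,1]^n}(C^\top\lambda^k+u^k/\beta),\\ g^k=Cu^k-b+\beta C(C^\top\lambda^k-z^{k+1}),\\ \lambda^{k+1}=\lambda^k-\alpha_kg^k,\qquad\alpha_k=\|g^k\|^2/(\beta\|C^\top g^k\|^2),\\ u^{k+1}=u^k-\beta(z^{k+1}-C^\top\lambda^{k+1}),\end{cases}\tag{2.5}$$

with $\lambda^{k+1}=\lambda^k$ if $g^k=0$. By the Kantorovich inequality, it satisfies (2.4) with $\sigma=(\kappa-1)/(\kappa+1)$, where $\kappa$ is the spectral condition number of $CC^\top$.

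## 3. CONVERGENCE OF INEXACT ADMM

**3.1. A condition number of the splitting.** Fix a possibly empty index set $L$ such that $\varphi_i$ is affine on $\mathbb R$ for $i\in L$ and $M_L$ has independent columns. A *basis* is an index set $\mathcal B\supseteq L$ for which $M_{\mathcal B}$ is square and nonsingular.

Let $U_{\mathcal B}$ and $V_{\mathcal B}$ be the spans of the basis columns that belong to $A$ and to $B$, respectively. Let $\Pi_{\mathcal B}$ be the projector onto $V_{\mathcal B}$ along $U_{\mathcal B}$. Define

$$\chi=\max_{\mathcal B}\ \max\{\|\Pi_{\mathcal B}\|,\ \|I-\Pi_{\mathcal B}\|\}\ge1.\tag{3.1}$$

If both subspaces are nonzero, both norms equal $1/\sin\vartheta$, where $\vartheta$ is the smallest angle between the subspaces.

Let $\chi_R,\chi_P,\chi_D$ be the values for the three splittings. We take $L$ empty for R-ADMM, and equal to the second block for the other two.

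**Proposition 3.1.** *With $S$ ranging over the sets for which $C_S$ is square and nonsingular,*

$$\chi_R\le\|C\|\max_S\|C_S^{-1}\|,\qquad\chi_P=\max_S\|C_S^{-1}(I,C)\|,\qquad\chi_D=\max_S\|C_S^{-1}C\|.\tag{3.2}$$

*Hence $\chi_D\le\chi_P$. Also $\chi_R\le\chi_P$ if $\|C\|=1$, and $\chi_R\le\chi_D$ if $CC^\top=I$. The number $\chi_R$ does not change when columns are rescaled, or repeated within their block. In contrast, $\chi_D\ge\sqrt{n/m}$ whenever $C$ has no zero column.*

*Proof.* For R-ADMM, each of the two projectors is the product of a column submatrix of $C$ and a row submatrix of $C_S^{-1}$. The projectors depend only on the spans $U_{\mathcal B}$ and $V_{\mathcal B}$.

For P-ADMM, solving $(Cz,u-z)=(\xi_1,\xi_2)$ with $u$ supported on $S$ gives $u_S=C_S^{-1}(\xi_1+C\xi_2)$, and $(I-\Pi_{\mathcal B})\xi=(0,u)$.

For D-ADMM, the basis contains the unit vectors outside $S$, and $\Pi_{\mathcal B}\xi=C^\top C_S^{-\top}\xi_S$.

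Finally, let $P$ be the orthogonal projector onto the range of $C^\top$. Some unit coordinate vector $e_i$ satisfies $\|Pe_i\|^2\le m/n$. For $S\ni i$, the vector $C_S^{-1}CPe_i$ has norm one. □

**3.2. Error tolerance and convergence rate.** Our first result makes no assumption on the errors.

**Theorem 3.1.** *Under Assumption 2.1, every sequence generated by (2.2) satisfies*

$$\sum_{k=1}^K\mathrm{Res}_k^2\le c_1D^2+c_1\chi^2\sum_{k=1}^{K+1}\varepsilon_k^2\qquad\text{for all }K\ge1.\tag{3.3}$$

*In particular, $\mathrm{Res}_k\to0$ if $\sum_k\varepsilon_k^2<\infty$. If only $\varepsilon_k\le\varepsilon$ for all $k$, then $\limsup_K\frac1K\sum_{k=1}^K\mathrm{Res}_k^2\le c_1\chi^2\varepsilon^2$.*

The argument based on nonexpansiveness alone gives $\big(D+\sum_k\varepsilon_k\big)^2$ on the right of (3.3), up to a constant. That bound is of no use for persistent errors as $K\to\infty$.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and that (2.2) has relative accuracy $\sigma\le1/(15000\chi)$. Then, for every $\beta>0$ and every starting point:*

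(i) $\sum_{k\ge1}(\mathrm{Res}_k^2+\varepsilon_k^2)\le c_1D^2$.

(ii) *If each $\varphi_i$ is piecewise linear-quadratic, then $(Ax^k,By^k,\lambda^k)$ converges R-linearly to $(Ax^\infty,By^\infty,\lambda^\infty)$ for some KKT point $(x^\infty,y^\infty,\lambda^\infty)$.*

Up to a constant factor, (i) is the classical guarantee for exact ADMM. We have not optimized the number $15000$.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds and that the subproblems are solved exactly. Then, for all $k\ge1$,*

$$\mathrm{Res}_k^2\le c_1D^2\left(\frac1{k^2}+\frac{e^{-c_2k/\chi^2}}{k}\right).\tag{3.4}$$

*In particular, $\mathrm{Res}_k^2=O(\chi^2D^2/k^2)$ with an absolute constant.*

*Proof of Theorems 3.1–3.3.* See Appendix A. □

**Remark 3.1.** After $O(\chi^2\log(2\chi))$ iterations, (3.4) gives $\mathrm{Res}_k^2=O(D^2/k^2)$ with no dependence on the matrix.

Under the normalization $\|C\|=1$ of [27], Proposition 3.1 shows that the column splitting has a condition number no larger than that of P-ADMM. The ratio $\chi_P/\chi_R$ is unbounded, as one sees by repeating columns. This supports the conclusion of [27] that inherent separable structure should be preferred. It compares bounds on outer iterations only, and each splitting has its own $D$ and its own subproblem cost.

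**Remark 3.2.** The number $\chi_D$ is the Stewart–Todd number $\bar\chi$ of $C$. It also applies to the dual ADMM for a standard-form linear program with matrix $C$. If $C$ is totally unimodular, the entries of $C_S^{-1}C$ lie in $\{0,\pm1\}$. Relative accuracy of order $1/\sqrt{mn}$ is then sufficient for every cost and right-hand side for which a solution exists.

**3.3. D-ADMM with one steepest descent step.** Both blocks of D-ADMM have full column rank. By Theorem 3.2, the iterates of (2.5) therefore converge R-linearly to a primal-dual solution, for all $b$, $\beta$ and starting points, provided that

$$\frac{\kappa-1}{\kappa+1}\,\chi_D\le\frac1{15000}.$$

For sparse signals and wide Gaussian matrices, no condition on $\chi_D$ is needed.

**Theorem 3.4.** *For every $\nu>0$ there are $\delta_0,c_0>0$ with the following property. Let $C$ have independent $N(0,1/m)$ entries. Let $u^*$ be a fixed vector with $s$ nonzero entries, $1\le s\le m$, and let $b=Cu^*$. Suppose that*

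$$\delta_0^{-1}\log n\le m\le\delta_0n\qquad\text{and}\qquad m\ge(2+\nu)s\log(n/s).\tag{3.5}$$

*Then, with probability at least $1-e^{-c_0m}$, the vector $u^*$ is the unique solution of (BP), and (2.5) satisfies $u^k\to u^*$ for every $\beta>0$ and every $(u^0,\lambda^0)$.*

*Proof.* See Appendix B. □

The constant $2$ cannot be lowered, because $2s\log(n/s)$ is the asymptotic recovery threshold of (BP) as $m/n\to0$ [11].

## 4. OPTIMALITY OF THE BOUNDS

The following result shows that $\chi$ is the right parameter for each individual constraint matrix.

**Theorem 4.1.** *There is an absolute constant $\chi_0$ with the following property. For all $A,B,L$ with $(A,B)$ of full row rank and $\chi\ge\chi_0$, there are a linear program (2.1) satisfying Assumption 2.1, with $\varphi_i=0$ for $i\in L$, and a starting point with $D>0$ such that, for $\beta=1$:*

(i) *Exact ADMM has $\mathrm{Res}_k\ge\chi D/(2k)$ at $k=\lceil\chi^2\rceil$.*

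(ii) *Some unbounded sequence (2.2) has relative accuracy $\sigma=2/\chi$. Along it, $\varepsilon_{k+1}\le7\,\mathrm{Res}_k/\chi$. Hence the coefficient $c_1\chi^2$ in (3.3) cannot be replaced by a number below $\chi^2/49$.*

*Proof.* Let $\mathcal B$ attain (3.1), and write $\sin\vartheta=1/\chi$. Take $b=0$. Let $\varphi_i=0$ for $i\in\mathcal B$, and let $\varphi_i$ be the indicator function of $\{0\}$ otherwise. The origin is a KKT point.

Let $P_U,P_V$ be the orthogonal projectors onto $U_{\mathcal B},V_{\mathcal B}$. The two principal vectors for the angle $\vartheta$ span a plane invariant under both projectors. Let $e$ be the unit principal vector in $V_{\mathcal B}$. On this plane,

$$T=\tfrac12\big(I+(2P_U-I)(2P_V-I)\big)$$

is $\cos\vartheta$ times a rotation by $\vartheta$.

Choose $t^0\ne0$ in the plane, and start from $x^0=0$, $By^0=P_Vt^0$, $\lambda^0=t^0-By^0$. Then $D=\|t^0\|$. Put $t^k=\lambda^k+By^k$. Solve the first subproblem exactly, and the second so that $By^k=P_Vt^k+\delta_ke$, with $\delta_0=0$. Substitution in (2.2) gives

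$$t^{k+1}=Tt^k+\delta_kf,\qquad f=(2P_U-I)e,\qquad\|f\|=1,\quad\|f-e\|\le2\vartheta.$$

If all $\delta_k$ vanish, then $\mathrm{Res}_k=D\sin\vartheta\cos^k\vartheta$. For large $\chi$ and $k=\lceil\chi^2\rceil$ we have $\cos^k\vartheta\ge1/2$, which proves (i).

For (ii), choose

$$|\delta_{k+1}|=2\sin\vartheta\,\big|\langle t^k-t^{k+1},e\rangle+\delta_k\big|,\qquad\delta_{k+1}\langle Tt^{k+1},f\rangle\ge0.$$

This satisfies (2.4) with $\sigma=2/\chi$. If $|\delta_k|\le3\vartheta^2\|t^k\|$ and $\vartheta$ is small, then

$$|\delta_{k+1}|\le2\vartheta(\vartheta+6\vartheta^2)\|t^k\|\le3\vartheta^2\min\{\|t^k\|,\|t^{k+1}\|\}.\tag{4.1}$$

So (4.1) holds for all $k$ by induction, and each step is a rotation by $\vartheta$ up to an error $O(\vartheta^2\|t^k\|)$.

Fix $k_0\ge1$, and put $\rho=\|t^{k_0}\|$ and $N=\lceil\pi/\vartheta\rceil$. Use orthonormal coordinates with first axis $e$. For $k_0\le k\le k_0+N$ we have $t^k=\rho(\cos\phi_k,\sin\phi_k)+O(\vartheta\rho)$, where $\phi_{k+1}=\phi_k+\vartheta$. Therefore

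$$|\delta_k|=2\vartheta^2\rho\big(|\sin\phi_k|+O(\vartheta)\big),\qquad|\langle Tt^k,f\rangle|=\rho\big(|\cos\phi_k|+O(\vartheta)\big).$$

Summing the inequality $\|t^{k+1}\|^2\ge\cos^2\vartheta\,\|t^k\|^2+2|\delta_k|\,|\langle Tt^k,f\rangle|$ yields

$$\|t^{k_0+N}\|^2-\rho^2\ge\vartheta\rho^2\left(-\pi+4\int_0^\pi|\sin\phi\cos\phi|\,d\phi+O(\vartheta)\right)=\vartheta\rho^2\big(4-\pi+O(\vartheta)\big).$$

Thus $\|t^k\|$ grows geometrically.

Finally, $\mathrm{Res}_k\ge\|t^{k+1}-t^k\|/\sqrt2\ge\vartheta\|t^k\|/2$. By (4.1), $\varepsilon_{k+1}=|\delta_{k+1}|\le7\,\mathrm{Res}_k/\chi$. Since $\sum_k\mathrm{Res}_k^2=\infty$, the last assertion follows. □

**Remark 4.1.** For R-ADMM, the accuracy $2/\chi_R$ can also fail on (BP) itself. Let $u^*$ be the indicator vector of the basis above, and let $\lambda^*=C_{\mathcal B}^{-\top}\mathbf 1$. Shrink the other columns $C_i$ until $|C_i^\top\lambda^*|<1$, which leaves $\chi_R$ unchanged, and set $b=Cu^*$.

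By strict complementarity, near $(u^*,\lambda^*)$ the deviations from this solution obey the recursion in the proof. Use the above errors while the deviation is below a small threshold, and exact solves otherwise. The sequence stays in that neighborhood, and the growth estimate prevents it from converging.

## 5. CONCLUSION

For two-block ADMM with a fully separable convex objective, one number determined by the splitting gives the amplification of errors, the admissible fixed inner accuracy, and the constant in an $O(1/k^2)$ bound on the squared residual. For large $\chi$, each of the three is sharp up to an absolute factor in the worst case over objectives. We also obtained a global guarantee for the one-step scheme of Yang and Zhang on wide Gaussian matrices.

Two limitations should be noted. Theorem 3.4 requires a small ratio $m/n$, so it does not cover the aspect ratios used in the experiments of [27]. Theorem 3.2 certifies a given inner solver only when that solver is known to satisfy (2.4).

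## APPENDIX A. PROOFS OF THEOREMS 3.1–3.3

Dividing $\theta$ and $\lambda$ by $\beta$, we may assume that $\beta=1$. Define

$$J_1(s)=Ax,\quad x\in\arg\min\ \theta_1+\tfrac12\|A\cdot-s\|^2,\qquad J_2(s)=By,\quad y\in\arg\min\ \theta_2+\tfrac12\|B\cdot-s\|^2.$$

By monotonicity of the subdifferentials, these maps are single-valued and firmly nonexpansive. Put

$$r(t)=J_1(b+t-2J_2(t))+J_2(t)-b,\qquad Tt=t-r(t).$$

Then $Tt=\frac12t+\frac12\mathcal N(t-2J_2(t))$, where $\mathcal N(s)=s+2b-2J_1(b+s)$. Both $\mathcal N$ and $I-2J_2$ are nonexpansive. Hence the Douglas–Rachford operator $T$ is firmly nonexpansive:

$$\|Tt-Tt'\|^2+\|r(t)-r(t')\|^2\le\|t-t'\|^2.\tag{A.1}$$

Its fixed points are the vectors $\lambda+By$ arising from KKT points. Let $d(t)$ be the distance from $t$ to this set, and let $t^*=\lambda^*+By^*$.

For a sequence (2.2), write

$$t^k=\lambda^k+By^k,\qquad s^k=\lambda^k-By^k,\qquad R_k=\|r(t^k)\|,$$

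$$e_k=\|A(x^k-\bar x^k)\|,\qquad f_k=\|By^k-J_2(t^k)\|.$$

**Lemma A.1.** *We have $\varepsilon_k=e_k+f_k$ for $k\ge1$. The vector $w^k=t^{k+1}-Tt^k$ satisfies*

$$\|w^k\|\le e_{k+1}+f_k,\qquad\mathrm{Res}_k\le R_k+\|w^k\|+\sqrt2(f_k+f_{k+1}).\tag{A.2}$$

*Moreover, $\|t^0-t^*\|\le2D$ and $f_0\le3D$.*

*Proof.* The multiplier update gives $t^{k+1}=\lambda^k-Ax^{k+1}+b$. Thus $B\bar y^{k+1}=J_2(t^{k+1})$, while $A\bar x^{k+1}=J_1(b+s^k)$. It follows that

$$t^{k+1}=\tfrac12t^k+\tfrac12\mathcal N(s^k)-A(x^{k+1}-\bar x^{k+1}).$$

Since $\|s^k-(t^k-2J_2(t^k))\|=2f_k$, the first bound follows.

Next, $\mathrm{Res}_k$ is the distance between $(By^k,\lambda^k)$ and $(By^{k+1},\lambda^{k+1})$. The pair $(By^k,\lambda^k)$ is within $\sqrt2f_k$ of $(J_2(t^k),t^k-J_2(t^k))$, and the latter is a nonexpansive function of $t^k$. This gives the second bound. The initial estimates follow from (2.3) and $J_2(t^*)=By^*$. □

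We now introduce the duality gap

$$\mathcal G(v,\mu)=\theta(v)+\theta^*(M^\top\mu)-\langle b,\mu\rangle,$$

which is nonnegative when $Mv=b$. Let $\Phi$ be the lower semicontinuous hull of the convex function

$$\Phi_0(t)=\inf\{\mathcal G(v,\mu)\mid v=(x,y),\ Mv=b,\ \mu+By=t\}.$$

Then $\Phi\ge0$, and $\Phi$ vanishes at the fixed points of $T$.

**Lemma A.2.** *For every $t$ there is a point $\tilde t$ such that*

$$r(t)\in\partial\Phi(\tilde t)\qquad\text{and}\qquad\|\tilde t-t\|\le2\chi\|r(t)\|.\tag{A.3}$$

*Proof.* Write $r=r(t)$. Let $\hat v=(\hat x,\hat y)$ consist of minimizers in the definition of $r(t)$, and let $\hat\lambda=t-B\hat y$. Their optimality conditions are

$$M\hat v=b+r,\qquad z:=\big(A^\top(\hat\lambda-r),\ B^\top\hat\lambda\big)\in\partial\theta(\hat v).$$

Define

$$\psi(v)=\theta(v)-\langle r,By\rangle,\qquad\psi_{\rm d}(\mu)=\theta^*(M^\top\mu)-\langle b+r,\mu\rangle.$$

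We find minimizers of $\psi$ on $\{Mv=b\}$ and of $\psi_{\rm d}$ that lie close to $\hat v$ and $\hat\lambda$. Both problems have points of finite value, namely $v^*$ and $\lambda^*$. Say that a number $a$ *conforms* to $a'$ if $a=0$ or $aa'>0$.

*The primal problem.* Since $M^\top(\hat\lambda-r)\in\partial\psi(\hat v)$, we have $\psi(\hat v+h)\ge\psi(\hat v)$ for $h\in\ker M$. Let $Mv'=b$ and $\psi(v')<\infty$. The polyhedron

$$\{h\mid Mh=-r,\ \ h_i\text{ conforms to }v_i'-\hat v_i\text{ for all }i\notin L\}$$

contains $v'-\hat v$. It contains no line, because $M_L$ has independent columns. Hence $v'-\hat v=h^1+h^0$, where $h^1$ is a convex combination of vertices and $h^0$ lies in the recession cone.

For each coordinate, either $h_i^1h_i^0\ge0$ or $\varphi_i$ is affine. Coordinatewise convexity therefore gives

$$\psi(\hat v+h^1)+\psi(\hat v+h^0)\le\psi(\hat v)+\psi(v').$$

As $Mh^0=0$, we obtain $\psi(\hat v+h^1)\le\psi(v')$.

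At a vertex $h$, the columns indexed by $L\cup\operatorname{supp}h$ are independent and extend to a basis $\mathcal B$. So $h$ is the solution $h^{\mathcal B}$ of $Mh=-r$ supported on $\mathcal B$, and $B$ maps its second block to $-\Pi_{\mathcal B}r$. Thus the minimization can be restricted to the compact set $\hat v+\operatorname{conv}\{h^{\mathcal B}\}$. By lower semicontinuity there is a minimizer $\tilde v=(\tilde x,\tilde y)$ with $\|B(\tilde y-\hat y)\|\le\chi\|r\|$.

*The dual problem.* Let $M_i$ be the $i$th column of $M$. Then

$$\psi_{\rm d}(\mu)=\sum_i\big[\varphi_i^*(M_i^\top\mu)-\hat v_iM_i^\top\mu\big],$$

and the convex function $a\mapsto\varphi_i^*(a)-\hat v_ia$ is minimized at $a=z_i$. Let $\psi_{\rm d}(\mu')<\infty$. For $i\in L$, the domain of $\varphi_i^*$ is $\{z_i\}$, so $M_i^\top\mu'=z_i$. The polyhedron

$$\{\mu\mid M_i^\top\mu-z_i\text{ conforms to }M_i^\top\mu'-z_i\text{ for all }i\}$$

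contains $\mu'$ and no line. Write $\mu'=\mu^1+\mu^0$, where $\mu^1$ is a convex combination of vertices and $\mu^0$ lies in the recession cone. Each $M_i^\top\mu^1$ lies between $z_i$ and $M_i^\top\mu'$. Hence $\psi_{\rm d}(\mu^1)\le\psi_{\rm d}(\mu')$.

The constraints active at a vertex have full rank and include those in $L$. So the vertex solves $M_{\mathcal B}^\top\mu=z_{\mathcal B}$ for some basis, and therefore equals $\hat\lambda-(I-\Pi_{\mathcal B})^\top r$. As before, there is a minimizer $\tilde\mu$ with $\|\tilde\mu-\hat\lambda\|\le\chi\|r\|$.

*Conclusion.* Put $\tilde t=\tilde\mu+B\tilde y$, so that $\|\tilde t-t\|\le2\chi\|r\|$. Since

$$\mathcal G(v,\mu)-\langle r,\mu+By\rangle=\psi(v)+\psi_{\rm d}(\mu),$$

we have $\Phi_0(t')\ge\mathcal G(\tilde v,\tilde\mu)+\langle r,t'-\tilde t\rangle$ for all $t'$, with equality at $t'=\tilde t$. This affine minorant also minorizes $\Phi$, which proves (A.3). □

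The next lemma builds a potential from two parts. One part decreases when the steps vary over the next $O(\chi)$ iterations. The other decreases when they are nearly constant.

**Lemma A.3.** *There is a function $\mathcal E\ge0$ such that, for all $t$ and $w$,*

$$\mathcal E(Tt+w)\le\mathcal E(t)-\|r(t)\|^2+(1250\chi)^2\|w\|^2,\tag{A.4}$$

$$\mathcal E(t)\le161\,d(t)^2,\qquad\mathcal E(t)\le12000\chi^2\|r(t)\|^2+16\,d(t)\|r(t)\|.\tag{A.5}$$

*Proof.* Let $N=\lceil16\chi\rceil\le17\chi$. Define

$$\Psi(t)=\Big(\|t-T^Nt\|^2+\frac1N\sum_{j=0}^{N-1}\|t-T^jt\|^2\Big)^{1/2},\qquad\Phi_N(t)=\min_{t'}\Big\{\Phi(t')+\frac{\|t-t'\|^2}{2N}\Big\},$$

and set $\mathcal E=20\Psi^2+4\Phi_N$.

Fix $t$ and $w$. Write $r_j=r(T^jt)$, $R=\|r_0\|$, $W=\|w\|$, and

$$\Delta^2=\|r_N-r_0\|^2+\frac1N\sum_{j=0}^{N-1}\|r_j-r_0\|^2.$$

By (A.1), $\|r_j\|\le R$ for all $j$.

*The first part.* Applying (A.1) to the pairs $(t,T^jt)$ gives $\Psi(Tt)^2\le\Psi(t)^2-\Delta^2$. Also, $\Psi(t)\le\sqrt2NR$, and $\Psi$ is $2\sqrt2$-Lipschitz. Therefore

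$$\Psi(Tt+w)^2\le\Psi(t)^2-\Delta^2+8NRW+8W^2.\tag{A.6}$$

*The second part.* The Moreau envelope $\Phi_N$ is convex and has a $1/N$-Lipschitz gradient. The vector $\bar r=\nabla\Phi_N(t)$ belongs to $\partial\Phi(t-N\bar r)$.

Let $\hat r=\frac1N\sum_{j<N}r_j$, so that $T^Nt=t-N\hat r$. By Lemma A.2, $r_N$ is a subgradient of $\Phi$ at a point within $2\chi R\le NR/8$ of $t-N\hat r$. Monotonicity of $\partial\Phi$ gives

$$0\le\langle r_N-\bar r,\ \bar r-\hat r\rangle+\tfrac18R\,\|r_N-\bar r\|.$$

Writing $\bar r-\hat r=(r_N-\hat r)-(r_N-\bar r)$, we obtain $\|r_N-\bar r\|\le\|r_N-\hat r\|+R/8$. Consequently, $\|\bar r\|\le4R$ and

$$\|\bar r-r_0\|\le2\|r_N-r_0\|+\|\hat r-r_0\|+R/8\le\sqrt5\,\Delta+R/8.$$

Using $N\ge16$ and $\sqrt5\,\Delta R\le5\Delta^2+R^2/4$, we find

$$\begin{aligned}\Phi_N(Tt+w)-\Phi_N(t)&\le-\langle\bar r,r_0\rangle+\langle\bar r,w\rangle+\frac{R^2+W^2}{N}\\&\le-\tfrac9{16}R^2+5\Delta^2+4RW+\tfrac1{16}W^2.\end{aligned}\tag{A.7}$$

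Add five times (A.6) to (A.7). The terms in $\Delta$ cancel, and

$$\tfrac14\big(\mathcal E(Tt+w)-\mathcal E(t)\big)\le-\tfrac9{16}R^2+684\chi RW+41W^2.$$

The inequality $684\chi RW\le\frac5{16}R^2+\frac45(684\chi W)^2$ now yields (A.4).

Both $\Psi$ and $\Phi_N$ vanish at the fixed points of $T$. Hence $\Psi^2\le8d^2$ and $\Phi_N\le d^2/(2N)$. Convexity also gives $\Phi_N(t)\le\|\bar r\|\,d(t)\le4R\,d(t)$. Together with $\Psi^2\le2N^2R^2$, these bounds prove (A.5). □

*Proof of Theorem 3.1.* By Lemma A.1, $d(t^1)\le5D+\varepsilon_1$, and $\|w^k\|\le\varepsilon_k+\varepsilon_{k+1}$ for $k\ge1$. Summing (A.4) and using (A.5) gives

$$\sum_{k=1}^KR_k^2\le161(5D+\varepsilon_1)^2+(1250\chi)^2\sum_{k=1}^K(\varepsilon_k+\varepsilon_{k+1})^2.$$

Now (3.3) follows from (A.2). □

*Proof of Theorem 3.2.* Put

$$\xi_k=\|Ax^k-J_1(b+s^k)\|,\qquad\omega_k=\sigma\xi_k+f_k.$$

By (2.4) and (A.2), we have $e_{k+1}\le\sigma\xi_k$, $\|w^k\|\le\omega_k$, and $\|t^{k+1}-t^k\|\le R_k+\omega_k$. The nonexpansiveness of $J_1$, $J_2$ and $I-2J_2$ gives

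$$\begin{aligned}f_{k+1}&\le\sigma\big(f_k+\|t^{k+1}-t^k\|\big)\le\sigma(R_k+2\omega_k),\\ \xi_{k+1}&\le e_{k+1}+\|t^{k+1}-t^k\|+2f_k+2f_{k+1}\le R_k+3\omega_k+2f_{k+1}.\end{aligned}$$

Hence

$$\omega_{k+1}\le\sigma(3R_k+7\omega_k).\tag{A.8}$$

Let $\Lambda=1250\chi$, so that $\sigma\Lambda\le1/12$, and define $V_k=\mathcal E(t^k)+4\Lambda^2\omega_k^2$. By (A.8),

$$4\Lambda^2\omega_{k+1}^2\le\tfrac12R_k^2+2\Lambda^2\omega_k^2.$$

Combining this with (A.4), we obtain

$$V_{k+1}\le V_k-\tfrac12R_k^2-\Lambda^2\omega_k^2.\tag{A.9}$$

Initially, $R_0\le2D$ and $\xi_0\le3D$, so $\omega_0\le4D$. Thus $d(t^1)\le6D$ and $\Lambda\omega_1\le3D$, which give $V_1=O(D^2)$. Summing (A.9) from $k=1$ proves (i), in view of (A.2) and $\varepsilon_k\le\omega_{k-1}+\omega_k$.

In case (ii), the graph of $r$ is a finite union of polyhedra. By Robinson's theorem [23], there is $H$ such that $d(t)\le H\|r(t)\|$ whenever $\|r(t)\|$ is small enough. Since $R_k\to0$, eventually

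$$V_k\le161H^2R_k^2+4\Lambda^2\omega_k^2.$$

By (A.9), $V_k$, $R_k$ and $\omega_k$ then decay geometrically. So $t^k$ converges R-linearly to a fixed point of $T$. The assertion follows from $\|By^k-J_2(t^k)\|\le\omega_k$, $\lambda^k=t^k-By^k$ and $Ax^{k+1}=b+\lambda^k-t^{k+1}$. □

*Proof of Theorem 3.3.* For $k\ge1$ we have $t^{k+1}=Tt^k$, $d(t^k)\le5D$, $\mathrm{Res}_k\le R_k$ and $R_{k+1}\le R_k$. We may assume that $D>0$. Write $\mathcal E_k=\mathcal E(t^k)$. Lemma A.3 gives $\mathcal E_1\le4025D^2$ and

$$\mathcal E_k-\mathcal E_{k+1}\ge R_k^2\ge\min\left\{\frac{\mathcal E_k}{24000\chi^2},\ \frac{\mathcal E_k^2}{(160D)^2}\right\}.$$

So, as long as $\mathcal E_{k+1}>0$, each step either multiplies $\mathcal E_k$ by at most $e^{-1/(24000\chi^2)}$, or increases $1/\mathcal E_k$ by at least $(160D)^{-2}$. Among $2j$ steps, one of the two cases occurs at least $j$ times. Therefore

$$jR_{3j+1}^2\le\mathcal E_{2j+1}\le D^2\max\left\{4025\,e^{-j/(24000\chi^2)},\ \frac{160^2}{j}\right\}.$$

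For $k\ge4$, take $j=\lfloor(k-1)/3\rfloor\ge k/6$. For $k\le3$, use $R_k\le5D$. This proves (3.4). The last assertion follows from $e^{-a}\le1/a$. □

## APPENDIX B. PROOF OF THEOREM 3.4

Dividing $u$ and $b$ by $\beta$, we may assume that $\beta=1$. The events below depend on $u^*$ only through its sign vector, so they serve for all $\beta$ at once. Let

$$S=\operatorname{supp}u^*,\qquad\delta=m/n,\qquad\mu=(n+m-1)/m,\qquad j=\lceil\sqrt\delta\,m\rceil.$$

We take $\delta_0$ small in terms of $\nu$ whenever needed. By (3.5), this also makes $m$ large and $s/m$ small.

**Lemma B.1.** *There is $\eta=\eta(\nu)>0$ such that the following hold with probability at least $1-e^{-c_0m}$.*

(a) *The eigenvalues of $\delta CC^\top$ lie in $[(1-2\sqrt\delta)^2,(1+2\sqrt\delta)^2]$.*

(b) *The vector $u^*$ is the unique solution of (BP). There is $\lambda^*$ with $C_S^\top\lambda^*=\operatorname{sign}(u_S^*)$ and $\|C_{S^c}^\top\lambda^*\|_\infty\le1-\eta$.*

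(c) *Put $Q(h)=\|C^\top Ch\|^2-\mu\|Ch\|^2$. Every unit vector $h$ with at most $2j$ nonzero entries outside $S$ satisfies*

$$\big|\|Ch\|^2-1\big|\le\frac1{320},\qquad|Q(h)|\le\frac1{320\sqrt\delta}.$$

*Proof.* Part (a) is the standard bound on extreme Gaussian singular values [26], and fails with probability at most $2e^{-m/2}$.

For (b), we use Gordon's theorem in the following form [4, Section 3]. Let $F$ be a norm and $\zeta$ a standard Gaussian vector. Suppose that $\mathbb E\operatorname{dist}^2(\zeta,\tau\partial F(u^*))\le w^2$ for some $\tau>0$, where $0\le w<m/\sqrt{m+1}$. Then $u^*$ is the unique minimizer of $F$ on $\{Cu=b\}$ with probability at least $1-\exp\big(-\frac12(m/\sqrt{m+1}-w)^2\big)$.

Take $F(u)=\|u_S\|_1+(1-\eta)\|u_{S^c}\|_1$, with $2/(1-\eta)^2=2+\nu/3$ and $\tau^2=(2+\nu/3)\log(n/s)$. Since $\mathbb E(|\zeta_1|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$, the expectation is at most

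$$s(1+\tau^2)+ne^{-(1-\eta)^2\tau^2/2}=2s+(2+\nu/3)s\log(n/s)\le\frac{2+2\nu/3}{2+\nu}\,m.$$

The optimality condition for $F$ supplies $\lambda^*$. Uniqueness for (BP) follows because $F\le\|\cdot\|_1$, with equality at $u^*$.

For (c), fix a unit vector $h$. By rotation invariance, $(\|Ch\|^2,Q(h))$ has the law of

$$\left(\frac Xm,\ \ \frac Xm\cdot\frac{X+Y-(m+n-1)}m\right),$$

where $X$ and $Y$ are independent chi-square variables with $m$ and $n-1$ degrees of freedom. By Bernstein's inequality, the two bounds hold with $640$ in place of $320$ except with probability $4e^{-c_2m}$.

Apply this on a $1/4$-net of the unit sphere of each coordinate subspace indexed by $S\cup J$, where $|J|=2j$. For quadratic forms, passing from the net to the sphere costs a factor of two [26]. The logarithm of the total number of net points is at most

$$2j\log\frac{en}{2j}+(s+2j)\log9\le2\sqrt\delta\log(e\delta^{-3/2})\,m+4\log n+(s+2j)\log9.$$

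This is below $c_2m/2$ for small $\delta_0$, and a union bound completes the proof. □

We now work on this event. Put $\hat u^k=u^k+C^\top\lambda^k-z^{k+1}$. Then (2.5) gives

$$z^{k+1}\in\partial\|\cdot\|_1(\hat u^k),\qquad g^k=C\hat u^k-b,\qquad u^{k+1}=\hat u^k-\alpha_kC^\top g^k.$$

If $g^k=0$, set $\alpha_k=1/\mu$. Omitting the index $k$ where convenient, write

$$h=\hat u^k-u^*,\quad\ell=\lambda^k-\lambda^*,\quad q=\hat u^k-u^k,\quad\gamma=1-\mu\alpha_k,$$

$$G=\sqrt\delta\,\|g\|,\qquad\Gamma=\langle z^{k+1}-C^\top\lambda^*,h\rangle.$$

We have $g=Ch$ and $q=C^\top\lambda^k-z^{k+1}$. By (b) and coordinatewise monotonicity,

$$\Gamma\ge\eta\|h_{S^c}\|_1,\qquad\langle\ell,g\rangle=\langle q,h\rangle+\Gamma.\tag{B.1}$$

By (a), the eigenvalues of $CC^\top$ lie in $[1/(2\delta),2/\delta]$, and

$$|\gamma|\le5\sqrt\delta,\qquad\alpha_k\le2\delta,\qquad\|I-\alpha_kCC^\top\|\le\tfrac12.\tag{B.2}$$

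**Lemma B.2.** *At every iteration, $|\gamma\langle\ell,g\rangle|\le\frac12\Gamma+\frac1{20}\|q\|G$.*

*Proof.* By (B.2), the left side is at most $5\|\ell\|G$. This settles the case $\|q\|\ge100\|\ell\|$.

Suppose that $\|q\|<100\|\ell\|$. From $C^\top\ell=q+z^{k+1}-C^\top\lambda^*$ we get $\|\ell\|\le\sqrt{2\delta}\,(\|q\|+2\sqrt n)$. For small $\delta_0$ this implies $\|\ell\|\le3\sqrt m$. The left side is then at most $15\sqrt m\,G$, which settles the case $\Gamma\ge30\sqrt m\,G$.

In the remaining case, $g\ne0$, and (B.1) gives $\|h_{S^c}\|_1\le30\eta^{-1}\sqrt{\delta m}\,\|g\|$. As in [3], write $h=h_0+h_1+\cdots$. Here $h_0$ contains the entries in $S$ and the $j$ largest entries outside $S$, and each later piece contains the next $j$ largest entries. Then

$$\sum_{i\ge1}\|h_i\|\le\frac{\|h_{S^c}\|_1}{\sqrt j}\le30\eta^{-1}\delta^{1/4}\|g\|\le\frac{\|g\|}{10}.$$

By (c) and $\|Ch_0\|\le\|g\|+\sum_{i\ge1}\|Ch_i\|$, it follows that $\|h\|\le\sum_{i\ge0}\|h_i\|\le2\|g\|$.

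Any two pieces together have at most $2j$ nonzero entries outside $S$. So (c) bounds the bilinear form of $Q$ on each pair, and

$$|Q(h)|\le\frac{\big(\sum_i\|h_i\|\big)^2}{320\sqrt\delta}\le\frac{\|g\|^2}{80\sqrt\delta}.$$

Since $\gamma=Q(h)/\|C^\top g\|^2$, we obtain $|\gamma|\le\sqrt\delta/40$. Finally, (B.1) gives

$$|\gamma\langle\ell,g\rangle|\le|\gamma|\,\Gamma+|\gamma|\,\|q\|\,\|h\|\le\tfrac12\Gamma+\tfrac1{20}\|q\|G.\qquad\square$$

*Proof of Theorem 3.4.* Let $V_k=\|u^k-u^*\|^2+\mu\|\lambda^k-\lambda^*\|^2$. The exact line search gives $\|u^{k+1}-u^*\|^2=\|h\|^2-\alpha_k\|g\|^2$. Also, $\|h\|^2=\|u^k-u^*\|^2+2\langle q,h\rangle-\|q\|^2$. Expanding $\|\ell-\alpha_kg\|^2$ and using (B.1), we arrive at the identity

$$V_{k+1}-V_k=-\|q\|^2-2\Gamma+2\gamma\langle\ell,g\rangle-\gamma\alpha_k\|g\|^2.$$

By Lemma B.2 and (B.2),

$$V_{k+1}-V_k\le-\tfrac{19}{20}\|q^k\|^2-\Gamma_k+\big(\tfrac1{20}+10\sqrt\delta\big)G_k^2,$$

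and the last coefficient is at most $1/16$ for small $\delta_0$.

For $k\ge1$ we have $g^k=Cq^k+(I-\alpha_{k-1}CC^\top)g^{k-1}$. Hence $G_k^2\le4\|q^k\|^2+\frac12G_{k-1}^2$. Combining the two estimates gives

$$V_{k+1}+\tfrac18G_k^2\le V_k+\tfrac18G_{k-1}^2-\tfrac15\|q^k\|^2-\Gamma_k-\tfrac1{32}G_{k-1}^2.$$

Thus $q^k\to0$, $\Gamma_k\to0$ and $Ch^k\to0$. By (B.1), $h^k_{S^c}\to0$. By (c), $C_S$ is injective, so $h^k\to0$. Therefore $u^k=u^*+h^k-q^k\to u^*$. □
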